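# Motor-Side Global Tracking Control of Lossless Flexible-Joint Robots: Possible with Two Joints, Impossible in General with Three

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether sensors on the motors suffice for uniform global asymptotic tracking of bounded smooth references by frictionless serial robots with flexible revolute joints. With one or two joints they do, and motor positions are enough. With three joints they do not, in general. We exhibit an open set of arms with vertical first axis for which no finite-dimensional, locally Lipschitz controller solves the problem from motor positions and velocities, for any reference that keeps moving. The controller may be nonlinear and time-varying. For these arms, *local* uniform asymptotic stability forces the existence of a solution whose energy grows without bound, while everything the controller sees stays arbitrarily close to its nominal value. The plant is forward complete, uniformly observable and globally feedback linearizable, so the obstruction is not finite escape. It comes from fast chaotic link motions that imitate, on average, a link with a little friction, and store the energy that this friction would dissipate.

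## 1 Introduction

We consider flexible-joint robots described by the standard model [2],

$$D(q)\ddot q+C(q,\dot q)\dot q+g(q)+K(q-\theta)=0,\tag{1a}$$

$$J\ddot\theta+K(\theta-q)=\tau .\tag{1b}$$

Here $q,\theta\in\mathbb R^n$ are the link and motor angles, $D$ is the link inertia matrix, $C$ is formed from its Christoffel symbols, $g=\nabla U$ is the gravity torque, $K$ is the joint stiffness, $J$ is the rotor inertia and $\tau$ is the input. The goal is to make $q$ follow a reference $q_d(t)$ when only the motors carry sensors. Following Loría [1], we require uniform global asymptotic stability in *all* closed-loop states, and we assume no natural damping.

For constant references the problem was solved long ago, provided that stiffness dominates gravity. Tomei [3] used motor positions and velocities, and the velocities were dispensed with in [4, 5]. For moving references, full state feedback gives global tracking, because (1) is feedback linearizable [2]. The output-feedback designs of [1, 6] measure the link positions. Observer-based designs from motor variables, such as [7], are not global. For rigid robots, global tracking from positions is achieved in [8] with an observer, and in [9] with a linear filter if there is viscous friction, however small. To our knowledge, global tracking for (1) from the motor side has been neither achieved nor ruled out.

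General theory suggests a positive answer. Stabilizability and uniform observability give semiglobal output-feedback stabilization [10]. The classical obstacle to a global result is a finite escape that the output does not reveal [11]. As stressed in [1], the skew-symmetry of $\dot D-2C$ removes this obstacle for Lagrangian systems, and that paper closes by asking what the property means geometrically and how far it carries.

We show that the answer depends on the geodesic flow of the inertia matrix.

- For every revolute arm with $n\le2$, global tracking is possible from $\theta$ alone (Theorem 2).
- Suppose that the first axis is vertical, that the reference keeps moving, and that the free motion of the links is chaotic in the sense of Assumption 2. Then every Lipschitz motor-side controller that achieves local uniform asymptotic tracking has an unbounded closed-loop solution (Theorem 3).
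- Assumption 2 holds for a planar three-joint arm and for all nearby arms (Theorem 4).

The last two statements are the main contribution. They use ideas from Hamiltonian dynamics. That switching among hyperbolic orbits can extract energy from a *prescribed* time-dependent force is Mather's acceleration mechanism; see [13, 14], and [15] for the steering of slow variables. Here the force comes from an arbitrary feedback, designed to prevent such growth. The new step is to turn the local robustness of that feedback against it. The geometric part builds on minimizing geodesics [16], on the use of contractible geodesics as obstacles [17], and on Conley's transversality argument for analytic systems, as developed in [18]. None of the stability statements of [1] is used.

Section 2 collects the results that we quote. Section 3 treats one and two joints, and Section 4 treats three or more. Section 5 discusses the scope of the results and open problems, and Section 6 concludes.

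## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $\mathbb T^k=\mathbb R^k/2\pi\mathbb Z^k$. The letter $c$ denotes positive constants that may change from line to line.

**Definition 1.** The origin of $\dot X=f(t,X)$ is *uniformly globally asymptotically stable* (UGAS) if there is $\beta\in\mathcal{KL}$ such that $|X(t)|\le\beta(|X(t_\circ)|,t-t_\circ)$ for all solutions and all $t\ge t_\circ\ge0$. It is *uniformly asymptotically stable* if this holds for $X(t_\circ)$ in a fixed neighborhood of the origin.

**Theorem 1** (Malkin's total stability theorem [19, §56]). *Let $f$ be continuous, and Lipschitz in $X$ near the origin uniformly in $t$. Let the origin be uniformly asymptotically stable. For each $\delta>0$ there is $\delta'>0$ such that $\dot X=f(t,X)+d(t)$, $X(0)=0$ and $|d|\le\delta'$ on $[0,t_1]$ imply $|X|\le\delta$ on $[0,t_1]$.*

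A *transverse connection* from a hyperbolic periodic orbit $\gamma$ to another one $\gamma'$ is an orbit along which $W^u(\gamma)$ and $W^s(\gamma')$ intersect transversally. We use the following classical facts.

**(F1)** Finitely many hyperbolic periodic orbits and transverse connections among them form a compact hyperbolic set. They persist under $C^1$-small changes of the vector field [20].

**(F2)** Given a transverse connection from $\gamma$ to itself, there is a hyperbolic periodic orbit that follows it once and otherwise stays near $\gamma$. This orbit has transverse connections to and from $\gamma$ (Birkhoff–Smale; see [20]).

**(F3)** A closed geodesic on an orientable surface whose second variation is positive definite on periodic normal fields is hyperbolic, with positive multipliers. This is the oscillation theorem for Hill's equation [21, Theorem 2.1].

**(F4)** Near a hyperbolic fixed point with positive multipliers, an analytic area-preserving planar map takes the form $(\xi,\eta)\mapsto(\xi\,\Gamma(\xi\eta),\,\eta/\Gamma(\xi\eta))$, with $\Gamma(0)>1$, in suitable analytic coordinates [22].

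**(F5)** A proper geodesic space on which a finitely generated free group acts properly and cocompactly by isometries is Gromov hyperbolic. Any two distinct points at infinity are joined by a *line*, that is, a complete minimizing geodesic. Lines whose endpoints converge to two distinct points have a subsequence converging to a line that joins those points [23, Chapter III.H].

## 3 Arms with one or two joints

### 3.1 Problem statement and solution

The following assumption describes a serial arm with revolute joints on a fixed base. It is in force throughout the paper.

**Assumption 1.** The functions $D$ and $U$ are smooth and $2\pi$-periodic in each $q_i$. The matrix $D$ is positive definite and independent of $q_1$. The matrices $K$ and $J$ are constant, symmetric and positive definite.

A *reference* is a $C^5$ function $q_d:\mathbb R_{\ge0}\to\mathbb R^n$ that is bounded, together with its first five derivatives, by a constant $k_\delta>0$. Substituting it in (1) determines bounded functions $\theta_d$ and $\tau_d$. We set $\tilde q=q-q_d$ and $\tilde\theta=\theta-\theta_d$. The kinetic energy of the links is $E=\frac12\dot q^\top D\dot q$, and their momentum is $p=D\dot q$.

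**Definition 2** (motor-side global tracking). A *motor-side controller* is a system

$$\dot z=h(t,\tilde\theta,\dot{\tilde\theta},z),\qquad \tau=\tau_d(t)+k(t,\tilde\theta,\dot{\tilde\theta},z),\tag{2}$$

with $z$ of any finite dimension. The maps $h$ and $k$ vanish when $(\tilde\theta,\dot{\tilde\theta},z)=0$, and are Lipschitz on $\mathbb R_{\ge0}\times B$ for every bounded set $B$. The problem is to find such a controller for which $(\tilde q,\dot{\tilde q},\tilde\theta,\dot{\tilde\theta},z)=0$ is UGAS.

The controller may depend on the reference and on the exact model.

**Theorem 2.** *If $n\le2$, the problem has a solution for every reference, and the controller need not measure $\dot\theta$.*

### 3.2 Proof of Theorem 2

The restriction on $n$ enters only in the following lemma, which says that large link energy is always felt at the motors.

**Lemma 1.** *Let $n\le2$ and define*

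$$W^2=1+E+U-\min U+\tfrac12(q-\theta)^\top K(q-\theta)+\tfrac12\dot\theta^\top J\dot\theta+\tfrac12|\theta|^2 .$$

*Along all solutions of (1), $|\dot W|\le c(|\theta|+|\tau|)$. Every solution defined on $[t-1,t]$ satisfies*

$$W(t)\le c+c\int_{t-1}^t(|\theta|+|\tau|).\tag{3}$$

**Proof.** The function $W$ is comparable to $1+|(q,\dot q,\theta,\dot\theta)|$, and $\frac{d}{dt}W^2=\dot\theta^\top(\tau+\theta)$. This gives the first claim.

If (3) fails, there are solutions on $[0,1]$ with $W_j:=W(1)\to\infty$ and $\int_0^1(|\theta|+|\tau|)=o(W_j)$. Then $W/W_j\to1$ uniformly, so $q/W_j$ and $\theta/W_j$ are bounded and equi-Lipschitz. Hence $\theta/W_j\to0$ uniformly. By (1b), $q/W_j\to0$ in distributions, and thus uniformly. By (1b) again, $\ddot\theta/W_j\to0$ in $L^1$, so $\dot\theta/W_j\to0$ uniformly. It follows that $E/W_j^2\to1$ uniformly.

Since $D$ is independent of $q_1$, we have $\dot p_1=-[g+K(q-\theta)]_1=o(W_j)$. Along a subsequence, $p_1/W_j$ therefore converges uniformly to a constant. For $n=2$,

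$$\frac{d}{dt}\Big(q_1+\int_0^{q_2}\frac{d_{12}}{d_{11}}\Big)=\frac{p_1}{d_{11}},\qquad 2E=\frac{p_1^2}{d_{11}}+\frac{\det D}{d_{11}}\,\dot q_2^2 .$$

If the constant is nonzero, the first identity contradicts $q=o(W_j)$. If it is zero, the second gives $|\dot q_2|\ge cW_j$ on $[0,1]$, with the same contradiction. For $n=1$ we have $|\dot q_1|\ge cW_j$ directly. ∎

We now tune a high-gain observer by an estimate of the state norm, an idea of Praly and Astolfi [12]. Put $u=\tau-\tau_d$ and $x=(\tilde\theta,\dot{\tilde\theta},J^{-1}K\tilde q,J^{-1}K\dot{\tilde q})$. Then

$$\dot x_1=x_2,\quad \dot x_2=x_3+J^{-1}(u-Kx_1),\quad \dot x_3=x_4,\quad \dot x_4=\Phi(t,x).\tag{4}$$

Let $u=\alpha(t,x)$ be the linearizing feedback [2] that imposes $(\frac{d}{dt}+1)^4\tilde q=0$. For an arbitrary input, $\chi=(\tilde q,\dots,\tilde q^{(3)})$ satisfies

$$\dot\chi=A_c\chi+B(q)\,[u-\alpha(t,x)],\tag{5}$$

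where $B$ is bounded and all eigenvalues of $A_c$ equal $-1$. The changes of variables $x\leftrightarrow\chi$ fix the origin and are locally Lipschitz, uniformly in $t$. The maps $\alpha$ and $\Phi$ vanish at $x=0$, and their $x$-derivatives are bounded by $c(1+|x|)^N$ for some $N\ge1$.

Define

$$\dot\rho=-\rho+|x_1|+|u|,\qquad r=1+\max\{\rho,0\}.$$

Let $\Delta$ be the norm of the initial closed-loop state. Use the first claim of Lemma 1 for $t\le t_\circ+1$, and (3) afterwards. This gives a constant $c_0$, independent of the input, such that

$$|x(t)|\le c_0\big(r(t)+\Delta e^{-(t-t_\circ)}\big).\tag{6}$$

The controller is $u=\alpha(t,\bar x)$, where $\bar x$ is the projection of $\hat x$ onto the ball of radius $2c_0r$, and

$$\begin{aligned}
\dot{\hat x}_1&=\hat x_2+4L(x_1-\hat x_1),&
\dot{\hat x}_2&=\hat x_3+J^{-1}(u-Kx_1)+6L^2(x_1-\hat x_1),\\
\dot{\hat x}_3&=\hat x_4+4L^3(x_1-\hat x_1),&
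\dot{\hat x}_4&=\Phi(t,\bar x)+L^4(x_1-\hat x_1),
\end{aligned}$$

with $L=L_0r^N$ and $L_0\ge1$. The scaled errors $e_i=L^{4-i}(\hat x_i-x_i)$ obey

$$\dot e=LA_oe+N\frac{\dot r}{r}\operatorname{diag}(3I_n,2I_n,I_n,0)\,e+\big(0,0,0,\Phi(t,\bar x)-\Phi(t,x)\big),$$

with $A_o$ Hurwitz. Let $A_o^\top P+PA_o=-I_{4n}$ and $\Omega=r^N(e^\top Pe)^{1/2}$.

Suppose first that $r\ge\Delta e^{-(t-t_\circ)}$. By (6), $|x|\le2c_0r$. Hence $|\bar x-x|\le|e|$ and $|\dot r|/r\le cr^N$, with $c$ independent of $L_0$. For $L_0$ large enough we obtain

$$\dot\Omega\le-\Omega,\qquad |u-\alpha(t,x)|\le c\,\Omega .$$

At all other times $t-t_\circ\le\log\Delta$, and $r$, $\dot r$, $x$ and $u$ are bounded in terms of $\Delta$. At such times $\dot\Omega\le c(\Delta)(1+\Omega)$. They do not occur if $\Delta\le1$.

Thus $\Omega$ and $|u-\alpha(t,x)|$ are bounded by $c(\Delta)e^{-(t-t_\circ)}$, where $c(\cdot)$ is nondecreasing and $c(\Delta)=O(\Delta)$ near zero. By (5), $x$ satisfies a bound of this kind with rate $1/2$. So do $\hat x$, $u$ and $\rho$, in that order. Solutions are therefore complete and the origin is UGAS. ∎

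## 4 Arms with three or more joints

### 4.1 The obstruction

Write $q=(q_1,s)$ and $p=(p_1,p_s)$, and call $s$ the *shape*. In the absence of forces $p_1$ is conserved. The free motions with $p_1=0$ project onto the geodesics of the *shape metric*

$$\|\dot s\|^2=\min_{\dot q_1}\ \dot q^\top D(s)\dot q\qquad\text{on }\mathbb T^{n-1}.$$

Let $\mathcal S$ be the unit cotangent bundle of this metric, and let $G$ be its geodesic vector field. For $x=(s,p_s)\in\mathcal S$, the joint velocity is $v(x)=D(s)^{-1}(0,p_s)$. The *displacement* of a periodic orbit $\gamma$ of $G$ is the change of the joint angles over one period,

$$\Delta(\gamma)=\oint_\gamma v\in\mathbb R^n .$$

**Assumption 2.** The field $G$ has hyperbolic periodic orbits $\gamma_0,\dots,\gamma_l$, with transverse connections from $\gamma_0$ to each of the others and back. For every unit vector $\nu\in\mathbb R^n$ there is an index $a$ with $\nu^\top\Delta(\gamma_a)<0$.

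This assumption concerns $D$ only. We say that a reference *keeps moving* if there are $\mu,T_0>0$ such that

$$\frac1{T_0}\int_t^{t+T_0}|\dot q_d|^2\ge\mu\qquad\forall\,t\ge0.\tag{7}$$

Every nonconstant periodic reference keeps moving.

**Theorem 3.** *Let Assumption 2 hold, let $U$ be independent of $q_1$, and let the reference keep moving. Let (2) be any motor-side controller that renders the origin uniformly asymptotically stable. Then, for each $\delta>0$, there are $c>0$ and a closed-loop solution such that $q$ is bounded and*

$$|(\tilde\theta,\dot{\tilde\theta},z)(t)|\le\delta,\qquad E(t)\ge ct\qquad\forall\,t\ge0.\tag{8}$$

*Moreover, keep the controller and $\delta$ fixed, and add viscous friction $F\dot q$ to the left side of (1a), with $F=F^\top\ge0$ nonzero and sufficiently small. Then there is a solution that satisfies the first bound in (8) and $\liminf_{t\to\infty}E(t)\ge c/|F|$, with $c$ independent of $F$.*

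The condition on $U$ holds whenever the first axis is vertical.

For our example, take a horizontal planar arm with three links of unit length. Its absolute angles are $\varphi_j=q_1+\dots+q_j$. Identify the plane with $\mathbb C$, and place masses $1$, $m$ and $M$ at

$$Z_1=e^{i\varphi_1},\qquad Z_2=e^{i\varphi_1}-ib\,e^{i\varphi_2},\qquad Z_3=e^{i\varphi_1}+e^{i\varphi_2}+e^{i\varphi_3}.$$

Thus the second link carries an off-axis mass and the tip carries a payload. The kinetic energy, which is positive definite, is given by

$$2E=|\dot Z_1|^2+m|\dot Z_2|^2+M|\dot Z_3|^2 .\tag{9}$$

**Theorem 4.** *There are $b,m,M>0$ such that Assumption 2 holds for (9), and for every inertia matrix $D(s)$ sufficiently $C^2$-close to it.*

**Corollary 1.** *There is a nonempty open set of three-joint revolute arms with vertical first axis for which the problem of Definition 2 has no solution. This is so for all $K$ and $J$ and for every reference that keeps moving.*

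### 4.2 Proof of Theorem 3

We first show that the choice of one initial condition can act as a feedback control for all time.

**Lemma 2.** *Let Assumption 2 hold. For $x\in\mathcal S$ and $\zeta=(q,\zeta')\in\mathbb R^n\times\mathbb R^{n'}$, consider*

$$\frac{dx}{d\sigma}=G(x)+P_1(x,\zeta),\qquad \frac{d\zeta}{d\sigma}=(v(x),0)+P_2(x,\zeta),\qquad y=q+\psi(\zeta'),\tag{10}$$

*where $\psi$ is globally Lipschitz. Fix $\zeta'_\circ$. There are $\kappa,Y>0$, depending only on $D$, on the Lipschitz constant of $\psi$ and on $|\psi(\zeta'_\circ)|$, with the following property. If the supremum and the Lipschitz constant of $P=(P_1,P_2)$ are at most $\kappa$, then some solution satisfies $|y|\le Y$ for all $\sigma\ge0$. It starts with $\zeta'=\zeta'_\circ$, and with the shape of $q$ equal to the base point of $x$.*

**Proof.** *Boxes.* Let $\Lambda$ be the hyperbolic set formed by the orbits in Assumption 2. Fix $T$ such that, over any time at least $T$, the linearized flow expands the unstable bundle $\mathcal E^u$ and contracts the stable bundle $\mathcal E^s$ by a factor of at least $5$. For $x\in\Lambda$ and small $\varrho>0$, parametrize a section $\Sigma_x$ by $\exp_x(\varrho\xi+\varrho\eta)$, with $\xi\in\mathcal E^u_x$ and $\eta\in\mathcal E^s_x$. The *box* at $x$ is given by $|\xi|,|\eta|\le1$.

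A *step* from $x$ to $x'\in\Lambda$ is an orbit segment that starts at $x$, has duration in $[T,2T]$, and ends within $\varrho^2$ of $x'$. For $P=0$ and $\varrho$ small, the passage from the box at $x$ to $\Sigma_{x'}$ is a map

$$(\xi,\eta,\zeta)\mapsto(A\xi,B\eta,\zeta)+e,\qquad |A^{-1}|,\ |B|\le\tfrac14 .\tag{11}$$

Here $e=(e_1,e_2,e_3)$ depends only on $(\xi,\eta)$. By continuity of the splitting, $e_1,e_2\to0$ in $C^1$ as $\varrho\to0$, uniformly over all steps.

*Loops.* Fix $x_0\in\gamma_0$. For each $a$, form a chain of steps that goes from $x_0$ to $\gamma_a$, turns $j$ times around $\gamma_a$, and returns to $x_0$. We call it loop $a$. For $P=0$, the increments of $q$ over the corresponding passages, from any points of the boxes, add up to

$$j\Delta(\gamma_a)+O(\varrho j)+O_\varrho(1).$$

Choose $\varrho$ small and then $j$ large. For each unit vector $\nu$ there is then a loop for which the scalar product of this sum with $\nu$ is at most $-2$.

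Use the norm $\max\{|\xi|,|\eta|,c_*|\zeta|\}$, with $c_*$ so small that $e$ has Lipschitz constant at most $1/8$. The unperturbed field is smooth, independent of $\zeta$ and transverse to the sections. By Gronwall's inequality, $P$ changes each passage map by $O(\kappa)$ in supremum and in Lipschitz constant. For small $\kappa$, therefore, (11) still holds, with $e(\xi,\eta,\zeta)$ of Lipschitz constant at most $1/4$ and $|e_1|,|e_2|\le1/4$. Also $dy/d\sigma=v(x)+O(\kappa)$. Hence, for each unit vector $\nu$, there is a loop along which the increment $\Delta y$ always satisfies

$$\nu^\top\Delta y\le-1.\tag{12}$$

*Discs.* A *disc* is the graph of a $1$-Lipschitz map $\xi\mapsto(\eta,\zeta)$ over $|\xi|\le1$, with $|\eta|\le1$. The image of a disc under a step contains a disc. Indeed, for $|\xi^+|\le1$, the equation $\xi=A^{-1}(\xi^+-e_1)$ has a unique solution on the disc, by contraction. Two points whose $\xi$-coordinates differ by $d$ have images that differ by at least $15d/4$ in $\xi$ and by at most $5d/4$ in $(\eta,\zeta)$. Finally, $|\eta^+|\le1/2$.

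*Selection.* There are constants $c_1,c_2$ such that $y$ varies by at most $c_1$ over a disc and by at most $c_2$ along a loop. Start from the disc at $x_0$ on which $\eta=0$, $\zeta'=\zeta'_\circ$, $q_1=0$ and the other components of $q$ are a fixed lift of the base point. This is a disc if $c_*$ is small.

Given a disc at $x_0$, let $y_c$ be the value of $y$ at $\xi=0$. By (12), select a loop with $y_c^\top\Delta y\le-|y_c|$, and follow it to obtain the next disc. For every point that follows this loop,

$$|y+\Delta y|^2\le|y|^2-2|y|+2c_1(1+c_2)+c_2^2 .$$

Let $Y_0$ exceed both $c_1(1+c_2)+c_2^2/2$ and the initial values of $|y|$. By induction, $|y|\le Y_0+c_2$ at the start of each loop, and $|y|\le Y:=Y_0+2c_2$ throughout. The initial points that survive successive loops form nested nonempty compact sets. Any point of their intersection gives the required solution. ∎

We now prove Theorem 3, treating $F=0$ and $0<|F|\le1$ together. We may assume that $\delta\le\min\{1,\mu/(4k_\delta)\}$.

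**A virtual link.** Append to the closed loop two equations that do not act on it:

$$D(q_v)\ddot q_v+C(q_v,\dot q_v)\dot q_v+g(q_v)+K(q_v-\theta)=-\varepsilon\dot q_d,\qquad \dot I=q-q_v .\tag{13}$$

The virtual link $q_v$ is driven by the true motors and is braked by a small force. Put $\omega=\dot\theta-J^{-1}KI$. Then (1b) becomes

$$\dot\theta=\omega+J^{-1}KI,\qquad J\dot\omega+K(\theta-q_v)=\tau .$$

Hence $X=(q_v-q_d,\ \dot q_v-\dot q_d,\ \tilde\theta,\ \omega-\dot\theta_d,\ z)$ satisfies

$$\dot X=f(t,X)+d(t,X,I),$$

where $f$ is the vector field of the lossless closed loop. For $|X|,|I|\le1$, both terms are Lipschitz and $|d|\le c(\varepsilon+|I|)$. By Theorem 1 we may fix $\varepsilon\in(0,1]$ such that, if $X(0)=0$, then

$$|X|\le\delta/2\quad\text{and}\quad|J^{-1}KI|\le\delta/2\qquad\text{as long as }|I|\le\varepsilon .\tag{14}$$

**Two balances.** Let $p_v=D(q_v)\dot q_v$. Neither $D$ nor $U$ depends on $q_1$, so

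$$\big[\,p-p_v+KI+Fq-\varepsilon q_d\,\big]_1\quad\text{is constant.}\tag{15}$$

Next let $H=E+U+\frac12(q-\theta)^\top K(q-\theta)$, and let $H_v$ be the same expression for the virtual link. Define

$$\mathcal H=H-H_v+\dot\theta^\top KI+\varepsilon\Psi,\qquad \Psi(t)=\frac1{T_0}\int_0^{T_0}\!\!\int_t^{t+t'}|\dot q_d(t'')|^2\,dt''\,dt' .$$

The function $\Psi$ is bounded, and $\dot\Psi\ge\mu-|\dot q_d|^2$ by (7). We also have

$$\dot H=-\dot q^\top F\dot q-\dot\theta^\top K(q-\theta),\qquad \dot H_v=-\varepsilon\dot q_d^\top\dot q_v-\dot\theta^\top K(q_v-\theta).$$

Therefore, while $|X|\le\delta$,

$$\dot{\mathcal H}=\varepsilon\dot q_d^\top\dot q_v+\varepsilon\dot\Psi+\ddot\theta^\top KI-\dot q^\top F\dot q\ \ge\ \tfrac34\varepsilon\mu+\ddot\theta^\top KI-\dot q^\top F\dot q .\tag{16}$$

If $I$ stays small, the true link thus receives the power that the virtual link dissipates. It remains to keep $I$ small.

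**Fast time.** Let $V$ be the norm of $p_s$ in the shape metric, and let $x=(s,p_s/V)\in\mathcal S$. For a small $\lambda>0$, set

$$d\sigma=V\,dt,\qquad w=\lambda VI,\qquad y=q-q_v+w .$$

Write $Q=-g-K(q-\theta)-F\dot q$ for the force on the links. Since $E$ is quadratic in $p$, Hamilton's equations give

$$\frac{dx}{d\sigma}=G(x)+h_1,\qquad\frac{dq}{d\sigma}=v(x)+h_2,\qquad\frac{d\log V}{d\sigma}=h_3 .$$

The $h_i$ are smooth functions of $(x,p_1/V,Q/V^2)$ that vanish when the last two arguments do. The remaining equations are

$$\frac{dp_1}{d\sigma}=\frac{Q_1}V,\qquad\frac{dt}{d\sigma}=\frac1V,\qquad\frac{dX}{d\sigma}=\frac{f+d}V,\qquad\frac{dw}{d\sigma}=\lambda(y-w)+h_3w .\tag{17}$$

This system has the form (10), with $\zeta'=(\log V,p_1,t,X,w)$ and $\psi=w-q_v$, where we extend $q_d$ as a constant for $t<0$. Take $\zeta'_\circ=(\log 4V_0,0,0,0,0)$. The constants $\kappa$ and $Y$ of Lemma 2 are independent of $\lambda$, $V_0$ and $F$.

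Consider the closed convex set of values of $\zeta$,

$$\mathcal R=\{\,t\ge0,\ V\ge V_0,\ |X|\le\delta,\ |w|\le3Y,\ |q|\le3Y+k_\delta+2,\ |p_1|\le c_p\,\}.$$

We choose $c_p$ strictly larger than the bound on $|p_1|$ that follows from (15), $p_1(0)=0$, $|I|\le1$ and the stated bounds on $X$ and $q$.

On $\mathcal S\times\mathcal R$ we have $|I|\le3Y/(\lambda V_0)$ and $|h_3|\le c/V_0$, and $\ddot\theta$ is bounded. The supremum and the Lipschitz constant of $P$ are at most

$$c\Big(\lambda+|F|+\frac1{\lambda V_0}\Big).$$

Choose $\lambda$ small, then $V_0$ large, and then $|F|$ small, so that this quantity is at most $\kappa$ and, on $\mathcal S\times\mathcal R$,

$$|I|\le\varepsilon,\qquad|h_3|\le\frac\lambda4,\qquad|\ddot\theta^\top KI|\le\frac{\varepsilon\mu}4,\qquad\frac{V^2}4\le\mathcal H\le V^2,\qquad E\ge\frac{\mathcal H}2 .$$

The last two requirements can be met because $E=V^2/2+O(V)$ and $\mathcal H=E+O(1)$. Now (16) gives

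$$\dot{\mathcal H}\ge\tfrac12\varepsilon\mu-c_3|F|\,\mathcal H.\tag{18}$$

We finally require $4c_3|F|V_0^2\le\varepsilon\mu/2$.

**The solution stays in $\mathcal R$.** Extend $P$ to all $\zeta$ by composing it with the nearest-point projection onto $\mathcal R$. Take the solution provided by Lemma 2. As long as it lies in $\mathcal R$, it is a true closed-loop solution, and the following bounds hold.

- By (14), $|X|\le\delta/2$.
- By (17) and $|y|\le Y$, we have $|w|\le2Y$.
- Hence $|q|=|y-w+q_v|\le3Y+k_\delta+1$.
- By (15), $|p_1|<c_p$.
- By (18) and $\mathcal H(0)\ge4V_0^2$, we have $\mathcal H\ge4V_0^2$, so $V\ge2V_0$.

The solution therefore never leaves $\mathcal R$. By the equality in (16), $\dot{\mathcal H}$ is bounded above. Thus $V$ is bounded on bounded time intervals, and $t\to\infty$ as $\sigma\to\infty$. The first bound in (8) follows from (14), and both claims on $E$ follow from (18). ∎

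### 4.3 A criterion for three joints

For $n=3$, a single closed geodesic can certify Assumption 2.

**Proposition 1.** *Let $n=3$ and let the shape metric be analytic. Let $\gamma$ be a simple closed geodesic that bounds an open disc $O\subset\mathbb T^2$ and is hyperbolic with positive multipliers. Suppose that $\gamma$ is the unique shortest loop in its free homotopy class in $S=\mathbb T^2\setminus O$, and that $\Delta(\gamma)\ne0$. Then Assumption 2 holds.*

**Proof.** The fundamental group of $S$ is free, so (F5) applies to the universal cover $\tilde S$. We call its boundary components *walls*. They are geodesics, so shortest paths in $\tilde S$ are geodesics of the shape metric. Let $\ell$ be the length of $\gamma$.

*Minimizers near a wall.* We need two facts that go back to Morse [16].

(a) A minimizing segment whose ends are within $\epsilon$ of a wall stays within $o(1)$ of that wall as $\epsilon\to0$, whatever its length.

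(b) A minimizing ray that ends at an endpoint of a wall is asymptotic to that wall.

To prove them, take the quotient of $\tilde S$ by the deck translations along the wall. Its interior is an annulus. A piecewise geodesic loop of degree $j\ge1$ splits into simple loops, at least $j$ of which have degree one. Each of these has length at least $\ell$. By compactness and uniqueness, each lies near $\gamma$ if its length is near $\ell$. In particular the whole loop has length at least $j\ell$, which shows that walls are lines. If its length exceeds $j\ell$ only slightly, the whole loop lies near $\gamma$.

A segment as in (a) can be closed along the wall into a loop of some degree $j\ge1$ and length at most $j\ell+4\epsilon$. This proves (a).

A ray as in (b) stays at bounded distance from the wall. Its long segments can be closed, by paths of bounded length, into loops of large degree $j$ and length $j\ell+O(1)$. For each $\epsilon$, all but boundedly many of the resulting simple loops of degree one are shorter than $\ell+\epsilon$. The ray therefore comes arbitrarily close to the wall at arbitrarily late times, and (a) gives (b).

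Distinct walls are a positive distance apart. By (b), they have no common endpoint.

*Connections.* Let $\gamma^\pm$ be the two orientations of a lift of $\gamma$ to $\mathbb R^2$. We claim that, for any choice of the two signs and any $\mathbf j\in\mathbb Z^2$, there is a transverse connection from $\gamma^\pm$ to $\gamma^\pm+2\pi\mathbf j$.

Choose walls $W_1$ and $W_3$ above these two curves. The signs select an endpoint $e_1$ of $W_1$ and an endpoint $e_3$ of $W_3$. Let $W_2$ be a wall different from both, and let $\mathsf T$ generate the deck translations along $W_2$. Since $\gamma$ is contractible in $\mathbb T^2$, each wall $\mathsf T^NW_3$ lies above the same plane curve as $W_3$.

Let $l_N$ be a line from $e_1$ to $\mathsf T^Ne_3$. By (b), it is a connection of the required type, and only transversality remains to be shown. By (F5), along a subsequence, $l_N$ converges to a line $l'$ from $e_1$ to the forward end of $W_2$. Likewise $\mathsf T^{-N}l_N$ converges to a line $l''$ from the backward end of $W_2$ to $e_3$. By (a) and (b), the middle part of $l_N$ stays near $W_2$.

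*Transversality.* Use the coordinates (F4) for the return map $\mathcal P$ of $\gamma$, oriented like $W_2$, and put $\iota=\xi\eta$. The lines $l'$ and $l''$ cross the section at points $(0,\eta_0)$ and $(\xi_0,0)$, with $\xi_0,\eta_0$ small and nonzero. The line $l_N$ crosses it at points

$$z'_N\to(0,\eta_0),\qquad z''_N=\mathcal P^{k_N}(z'_N)\to(\xi_0,0),\qquad k_N\to\infty,$$

and all intermediate iterates lie in the chart. The common value $\iota_N$ of $\iota$ at these points is nonzero and exponentially small in $k_N$.

By (a), the lines $l_N$ all lie in the local unstable manifold of $W_1$ up to a common time. Hence the points $z'_N$ lie on one analytic arc $\mathcal A^u$ of that unstable manifold, passing through $(0,\eta_0)$. In the same way, the points $z_N''$ lie on one analytic arc $\mathcal A^s$ of the stable manifold of $W_3$, passing through $(\xi_0,0)$.

On each arc, $\iota$ is analytic and not identically zero, so it vanishes to finite order at the limit point. Consequently, as that point is approached,

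$$\frac{d\log|\eta|}{d\log|\iota|}\to0\ \text{ on }\mathcal A^u,\qquad\frac{d\log|\xi|}{d\log|\iota|}\to0\ \text{ on }\mathcal A^s .$$

The image under $\mathcal P^{k_N}$ of a point $(\xi,\eta)\in\mathcal A^u$ has the same $\iota$, and its first coordinate $\xi^+$ satisfies

$$\log|\xi^+|=\log|\iota|-\log|\eta|+k_N\log\Gamma(\iota).$$

Since $k_N\iota_N\to0$, the slope $d\log|\xi^+|/d\log|\iota|$ at $z''_N$ tends to $1$. The slope of $\mathcal A^s$ at the same point tends to $0$. The two curves are therefore transverse for large $N$ in the subsequence, which proves the claim.

*Displacements.* Take $\gamma_0=\gamma^+$ and $\gamma_1=\gamma^-$. Their displacements are $\pm(\phi,0,0)$ with $\phi\ne0$. Apply (F2) to the connections from $\gamma^+$ to its four neighboring translates. This gives periodic orbits with displacements of the forms $(*,\pm2\pi,0)$ and $(*,0,\pm2\pi)$. No nonzero vector has a nonnegative scalar product with all six displacements. ∎

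### 4.4 Proof of Theorem 4

We verify the hypotheses of Proposition 1, choosing first $b$ small, then $m$ small, and then $M$ large.

Write $Z_3=Re^{i\alpha}$. The reach $R$ is a function of the shape, and

$$R^2-1=8\cos\frac{q_2}2\,\cos\frac{q_3}2\,\cos\frac{q_2+q_3}2 .$$

The level set $R=1$ consists of the three circles $q_2=\pi$, $q_3=\pi$ and $q_2+q_3=\pi$. They cut $\mathbb T^2$ into a hexagon, where $R>1$, and two triangles, where $R<1$. Let $\mathcal T$ be the triangle that contains $(2\pi/3,2\pi/3)$.

Where $R>0$ we may use $\alpha$ in place of $q_1$, and $|\dot Z_3|^2=\dot R^2+R^2\dot\alpha^2$. Minimizing (9) over $\dot\alpha$ shows that the shape metric and the minimizing velocity satisfy

$$\mathsf g_M=M\,dR^2+\mathsf g_0+O(1/M),\qquad\dot\alpha=O(1/M)\,|\dot s| .\tag{19}$$

These estimates hold with all derivatives on compact subsets of $\{R>0\}$. Here $\mathsf g_0$ is $|dZ_1|^2+m|dZ_2|^2$ computed with $\alpha\equiv0$. The form $dR^2+\mathsf g_0$ is positive definite, and $M\,dR^2\le\mathsf g_M\le M\,dR^2+\mathsf g_0$.

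**Step 1: the level circles in $\mathcal T$.** Let $\vartheta=\varphi_1-\alpha$ and $\beta=Re^{-i\vartheta}-1=e^{iq_2}(1+e^{iq_3})$. The map $(q_2,q_3)\mapsto\beta$ is a diffeomorphism from $\mathcal T$ onto the disc $|\beta+1|<1$. Thus $(R,\vartheta)$ are polar coordinates on $\mathcal T$, and

$$e^{iq_2}=\beta\Big(\tfrac12-i\sqrt{|\beta|^{-2}-\tfrac14}\Big).\tag{20}$$

The $\mathsf g_0$-length of the level circle of radius $R$ is

$$L(R)=\int_0^{2\pi}\sqrt{1+m|\partial_\vartheta Z_2|^2}\,d\vartheta,$$

where, with a prime denoting $\partial_\vartheta$,

$$|\partial_\vartheta Z_2|^2=1+b^2(1+q_2')^2+2b(1+q_2')\sin q_2 .$$

As $m\to0$, the function $N_m=2(L-2\pi)/m$ converges from below, and in $C^2$ on compact subsets of $[0,1)$, to

$$N=2\pi(1+b^2)+b^2A_1+2bA_2,\qquad A_1=\int_0^{2\pi}q_2'^2\,d\vartheta,\qquad A_2=\int_0^{2\pi}\sin q_2\,d\vartheta .$$

We claim that $dA_2/dR<0$ on $(0,1)$. By (20),

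$$A_2=\int_0^{2\pi}\frac{1-R\cos\vartheta}{|\beta|}\sqrt{1-|\beta|^2/4}\;d\vartheta,\qquad|\beta|=|e^{i\vartheta}-R| .$$

This is the flux through the unit circle of a radial field centered at the point $R$, of magnitude $\sqrt{1-r^2/4}$ at distance $r$. The divergence of this field is

$$\mathsf h(r)=\frac{\sqrt{1-r^2/4}}r-\frac r{4\sqrt{1-r^2/4}},$$

which is strictly decreasing on $(0,2)$. Writing $A_2$ as the integral of the divergence over the unit disc and differentiating, we obtain

$$\frac{dA_2}{dR}=-\int_0^{2\pi}\mathsf h(|e^{i\vartheta}-R|)\cos\vartheta\,d\vartheta<0,$$

because the first factor in the integrand is strictly increasing in $\cos\vartheta$.

Fix $b$ so small that $N(1/2)<N(0)$. By Sard's theorem we may also require that $-2/b$ be a regular value of $(dA_1/dR)/(dA_2/dR)$. All critical points of $N$ in $(0,1)$ are then nondegenerate.

Next fix a small $\epsilon>0$. For $R$ close to $1$, (20) shows that $e^{i\varphi_2}$ is nearly reversed as $\vartheta$ runs over $[-\epsilon,\epsilon]$, so that $Z_2$ moves by at least $b$. Minkowski's inequality gives

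$$L\ge2\pi-2\epsilon+\sqrt{4\epsilon^2+mb^2},\qquad\text{hence}\qquad N_m\ge\frac{2b^2}{4\epsilon+b\sqrt m}.$$

Thus $N_m(R)\to\infty$ as $(R,m)\to(1,0)$, and $N(R)\to\infty$ as $R\to1$.

It follows that, for small $m$, the minimum $L_*$ of $L$ over $[0,1)$ is attained, and that $L_*=2\pi+O(m)$. All minimizers lie in a compact subinterval of $(0,1)$ and satisfy $d^2L/dR^2>0$.

**Step 2: loops in the critical level are longer.** The graph $R=1$ has vertices $(\pi,0)$, $(0,\pi)$ and $(\pi,\pi)$. Four edges meet at $(\pi,0)$. Along each of them, with $\alpha\equiv0$, the angle $\varphi_1$ changes by $\pi$, so each has $\mathsf g_0$-length at least $\pi$. The other two edges form the circle $q_3=\pi$, and each has length $\pi b\sqrt m$.

A nonempty reduced closed edge path that is contractible in $\mathbb T^2$ is not a multiple of one of the three circles. It therefore contains either at least four long edges, or two long edges and a short one. Its length is at least $\min\{4\pi,\,2\pi+\pi b\sqrt m\}$. Fix $m$ so small that this exceeds $L_*$.

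**Step 3: the shortest loops.** Let $R_0>0$ be smaller than all minimizers of $L$, and let $S_0=\mathbb T^2\setminus(\mathcal T\cap\{R<R_0\})$. Let $\gamma_M:[0,1]\to S_0$ be any $\mathsf g_M$-shortest loop freely homotopic to $\partial S_0$, parametrized with constant speed. We orient $\partial S_0$ by increasing $\vartheta$.

The length of $\gamma_M$ is at most $L_*$, so $R$ oscillates by $O(M^{-1/2})$ along it. The loop cannot lie inside the second triangle, which is a disc in $S_0$. Hence the loops $\gamma_M$ stay away from $R=0$ and are bounded in $H^1$.

Any weak limit as $M\to\infty$ is a loop of the same class that lies in a level set of $R$ and has $\mathsf g_0$-length at most $L_*$. It is not in the hexagon or the second triangle, where all loops are contractible. By Step 2 it is not in $R=1$. It is therefore a level circle in $\mathcal T$ that minimizes $L$.

The energy of $\gamma_M$ in the metric $dR^2+\mathsf g_0$ is at most $L_*^2+o(1)$, while that of the limit is at least $L_*^2$. The convergence is thus strong in $H^1$, and the limit has constant speed. In particular, for large $M$, every $\gamma_M$ is a closed geodesic in the interior of the annulus $\mathcal T\cap S_0$.

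**Step 4: hyperbolicity.** Consider periodic variations $(\delta R,\delta\vartheta)$ of $\gamma_M$ with $\delta\vartheta(0)=0$. By (19), the Hessian of the energy is

$$2(M-1)\int_0^1|\dot{\delta R}|^2+\mathcal Q_M .$$

Along any subsequence as in Step 3, $\mathcal Q_M$ converges in norm to a bounded quadratic form $\mathcal Q$ on $H^1$.

For loops of constant $R$, the limiting energy is $L(R)^2\int_0^1\dot\varsigma^2$, where $\varsigma$ is normalized arclength along the level circle. Since $d^2L/dR^2>0$, the form $\mathcal Q$ is coercive on the variations with $\delta R$ constant. The first term of the Hessian controls the nonconstant part of $\delta R$ with a weight that tends to infinity. For large $M$, the Hessian is therefore positive definite on the hyperplane $\delta\vartheta(0)=0$.

The Hessian is nonnegative on all periodic variations, so its kernel consists only of the shift of the parameter. By (F3), every shortest loop is hyperbolic with positive multipliers. By compactness there are finitely many of them.

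These loops are simple and pairwise disjoint. Otherwise, cutting at a crossing and rounding the corners would give a shorter loop of degree one in the annulus. Let $\gamma$ be the outermost one and $O$ the disc that it bounds. Then $\gamma$ is the unique shortest loop of its class in $\mathbb T^2\setminus O$. By (19), the angle $q_1=\vartheta+\alpha$ changes by $2\pi+O(1/M)\ne0$ along $\gamma$.

The shape metric of (9) is analytic, so Proposition 1 gives Assumption 2. By (F1) and the continuity of the displacements, the assumption persists under $C^2$-small changes of $D(s)$. ∎

## 5 Discussion and open problems

The arms of Corollary 1 have all the properties usually invoked in output-feedback design. They are forward complete, they are globally feedback linearizable, and (4) is a globally defined observable triangular form. Motor-side controllers that track locally do exist. The controller of Section 3 with $r\equiv1$ is one, for any $n$. What fails is the estimate (3): fast link motions can be filtered almost completely by the rotors.

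The failure has a simple energy interpretation. A set-point controller can be passive, and then it drains hidden motions without having to detect them [3, 5]. A uniformly stable tracking controller must be able to keep a slightly braked link moving. It will therefore supply power indefinitely to anything that resembles such a link. Total stability, which motivates the demand for uniformity in [1], is exactly what produces the unbounded solution. If the reference and the controller have a common period, asymptotic stability is automatically uniform, and Corollary 1 excludes global asymptotic stability itself.

The results have the following limits.

- The solutions in Theorem 3 start from special initial states with high link speed. Their spring deflections are bounded but not small. The theorem concerns global guarantees for the model (1), not the typical behavior of hardware.
- The friction threshold depends on the controller. Designs tuned to a known positive amount of link friction are not excluded.
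- Schemes that give convergence without uniform asymptotic stability are not excluded, nor are controllers outside the class (2).

Two questions remain open. The first is to decide which arms satisfy Assumption 2. We have verified it only for an open set with $n=3$, and we do not know whether it holds for common six-joint arms. The second concerns arms that violate (3) but not because of a chaotic set as in Assumption 2. Their fast motions can hide from the motors, yet may be unable to imitate a moving reference, and neither of our arguments applies.

## 6 Conclusions

For lossless serial robots with flexible revolute joints, uniform global tracking from the motor side is always possible with one or two joints. For an open set of three-joint arms with vertical first axis, it is impossible with any finite-dimensional locally Lipschitz controller as soon as the reference keeps moving. The skew-symmetry property rules out finite escape, but it does not by itself make global output-feedback tracking possible.
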